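# Uniform concentration of the sparsity curve in ℓ¹-regularized inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of nonzero coefficients in an ℓ¹-regularized estimate is studied as a function of the regularization parameter. The measurement is any linear map with finitely many outputs, corrupted by Gaussian white noise. The estimate is taken to have linearly independent active columns, which is automatic when it is unique. With high probability, the square root of the count is shown to stay within a polylogarithmic distance of the square root of its mean, at all parameter values simultaneously. Oracle inequalities follow for the error in the data space. Mallows' criterion attains the error of the best parameter, up to the standard deviation of the noise times a squared logarithm. If a prescribed sparsity level is small compared with the number of data, a rule that does not use the noise level comes similarly close to the best estimate of that sparsity on the regularization path.

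## 1. Introduction

We prove that the sparsity of an ℓ¹-regularized reconstruction is a reliable statistic for every linear measurement with Gaussian white noise. The result has three parts. First, the whole curve of sparsity against the regularization parameter concentrates around a deterministic curve. Second, sparsity and residual together determine the error in the data space along the whole regularization path. Third, this makes it possible to analyse and improve sparsity-based choices of the parameter.

Let a fixed function $f$ be measured as

$$m=Af+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_k),\quad \sigma>0, \tag{1.1}$$

where $A$ is linear with values in $\mathbb R^k$. For the Besov prior $B^1_{11}$ of [11], the maximum *a posteriori* (MAP) estimate $f_\alpha$ minimizes

$$\tfrac12\|Ah-m\|^2+\alpha\sum_{\nu=1}^nW_\nu|\langle h,\psi_\nu\rangle| \tag{1.2}$$

over $h$ in the span of the first $n$ wavelets. The weights $W_\nu$ are positive, and the noise variance has been absorbed into $\alpha$. In statistics this is the Lasso. Write $S(\alpha)$ for the number of nonzero coefficients of $f_\alpha$, and call $\alpha\mapsto S(\alpha)$ the *sparsity curve*.

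Kolehmainen, Lassas, Niinimäki and Siltanen [10] proposed to choose $\alpha$ where this curve meets a level $\widehat S$ known in advance. The idea, now called the S-curve method, has been used in tomography and magnetic resonance imaging [8, 9, 20]. It was supported in [10] by experiments, and two questions were left open. The computed curve was erratic for small $\alpha$, and it was unclear which of its many crossings should be used. Related deterministic work characterizes parameters that produce a given sparsity [12] or recover the support under conditions on $A$ [13].

The count is hard to control because it is neither continuous nor monotone. The regularization path can have exponentially many linear pieces [15], and the rule of [10] reacts to a single excursion above $\widehat S$, however short.

For a fixed $\alpha$, the mean $\overline S(\alpha)=\mathbb ES(\alpha)$ equals the degrees of freedom of the fit [5, 25, 26]. Bellec and Zhang [2] bounded the variance of $S(\alpha)$ for arbitrary matrices and studied selection from a fixed finite list of estimators. Control that is uniform in $\alpha$ is known for orthogonal matrices [4] and for random Gaussian matrices [18]. For arbitrary matrices, the methods of [1, 6] compete with the whole path at an extra cost of order $\sigma^2S(\alpha)\log n$ in squared error. The difficulties of tuning by unbiased risk estimates are discussed in [14, 24].

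We obtain uniform control without any assumption on $A$ or $f$. Let $0<\delta<1$ and

$$\Lambda=\log\bigl(n+k+\|Af\|/\sigma+1/\delta\bigr). \tag{1.3}$$

For minimizers with linearly independent active columns, we show that with probability at least $1-\delta$,

$$\sup_{\alpha>0}\Bigl|\sqrt{S(\alpha)}-\sqrt{\overline S(\alpha)}\Bigr|\le C\Lambda^{3/2}.$$

Apart from the logarithm, these are the fluctuations of a binomial count. On the same event, any minimizer $\beta$ of Mallows' criterion $\|Af_\alpha-m\|^2+2\sigma^2S(\alpha)$ satisfies

$$\|Af_\beta-Af\|\le\inf_{\alpha>0}\|Af_\alpha-Af\|+C\sigma\Lambda^2 .$$

To the best of our knowledge, no bounds of this kind were known for general matrices. We also prove an oracle inequality for the rule of [10] and show that this rule can fail even when $\widehat S$ is exactly right. We then give a replacement that needs no noise level, provided $\widehat S$ is at most a small multiple of $k/\log(2n)$.

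Section 2 defines the sparsity curve. Section 3 states the main theorems, and section 4 applies them to parameter choice. Sections 5 and 6 contain a discussion and conclusions. The main proofs are in appendices A and B, and appendix C gives the counterexample.

Throughout, $C$ and $c$ are positive absolute constants, not necessarily the same at each occurrence. The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

## 2. Besov MAP estimates and the sparsity curve

### 2.1. The continuum case

Put $a_\nu=A\psi_\nu/W_\nu\in\mathbb R^k$ and $v_\nu=W_\nu\langle h,\psi_\nu\rangle$. With all wavelets included, (1.2) becomes

$$\tfrac12\Bigl\|\sum_\nu v_\nu a_\nu-m\Bigr\|^2+\alpha\|v\|_1,\qquad v\in\ell^1. \tag{2.1}$$

In this case we assume that $a_\nu\to0$. For example, if $A$ samples a convolution with a bounded kernel and $\psi_\nu$ is the Haar basis with the $B^1_{11}(\mathbb T)$ weights, then $\|a_\nu\|=O(\sqrt k/\nu)$.

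A sequence $v$ is a minimizer if and only if its residual $r=m-\sum v_\nu a_\nu$ satisfies

$$|\langle a_\nu,r\rangle|\le\alpha\ \text{ for all }\nu,\qquad \langle a_\nu,r\rangle=\alpha\operatorname{sign}v_\nu\ \text{ if }v_\nu\ne0. \tag{2.2}$$

Comparison with $v=0$ gives $\|r\|\le\|m\|$. Columns with $\|a_\nu\|\,\|m\|<\alpha$ can therefore be deleted without changing the minimizers. This is the freezing of MAP estimates described in [10].

### 2.2. Discretization

Let $\mathcal A=[a_1\cdots a_n]$ and $g=Af$. Except in section 3.4, $\mathcal A$ is an arbitrary real $k\times n$ matrix and $g$ is an arbitrary vector in $\mathbb R^k$. We do not require $g$ to lie in the range of $\mathcal A$.

Call a minimizer *basic* if its active columns, those with $v_\nu\neq0$, are linearly independent. A minimizer with smallest support is basic, since otherwise one could move along a null vector of the active columns until a coefficient vanishes. In particular, a unique minimizer is basic.

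From now on $v_\alpha$ is a basic minimizer and $S(\alpha)\le k$ is its number of nonzero entries. All results hold simultaneously for all choices of basic minimizers. Define

$$u_\alpha=\mathcal Av_\alpha,\qquad r_\alpha=m-u_\alpha,\qquad \Delta(\alpha)=\|u_\alpha-g\|,\qquad Z(\alpha)=\langle\epsilon,u_\alpha-g\rangle .$$

We call $\Delta(\alpha)=\|Af_\alpha-Af\|$ the *data error*. Expanding a square gives

$$\Delta(\alpha)^2=\|r_\alpha\|^2-\|\epsilon\|^2+2Z(\alpha). \tag{2.3}$$

**Lemma 1.** *Let $K=\{\theta\in\mathbb R^k:|\langle a_\nu,\theta\rangle|\le1\text{ for all }\nu\}$.*

(i) *The residual $r_\alpha$ is the projection of $m$ onto $\alpha K$. Hence $r_\alpha$ and $u_\alpha$ are monotone, 1-Lipschitz functions of $m$, with norms at most $\|m\|$.*

(ii) *If $\alpha<\beta$, then*
$$\|r_\beta-r_\alpha\|^2\le\|r_\beta\|^2-\|r_\alpha\|^2,\qquad \|r_\beta-r_\alpha\|\le2\|m\|\log(\beta/\alpha).$$

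(iii) *Fix $\alpha$. For almost every $m$, the active columns of all minimizers span the same subspace, and the derivative of $m\mapsto u_\alpha$ is the orthogonal projector $P_\alpha$ onto it.*

**Proof.** By (2.2), $r_\alpha\in\alpha K$ and $\langle u_\alpha,\theta\rangle\le\alpha\|v_\alpha\|_1=\langle u_\alpha,r_\alpha\rangle$ for $\theta\in\alpha K$. This proves (i).

Let $d=r_\beta-r_\alpha=u_\alpha-u_\beta$. The same inequality at $\alpha$ and at $\beta$ gives $\langle d,r_\alpha/\alpha-r_\beta/\beta\rangle\ge0$. Thus $(\beta-\alpha)\langle d,r_\alpha\rangle\ge\alpha\|d\|^2\geq 0$, which implies the first bound in (ii). Since $r_\alpha/\alpha$ is the projection of $m/\alpha$ onto $K$,

$$\|d\|\le(1-\alpha/\beta)\|r_\beta\|+\alpha\|m/\alpha-m/\beta\|\le2(1-\alpha/\beta)\|m\|.$$

This gives the second bound. Statement (iii) is due to Tibshirani and Taylor [25, section 3]. ∎

For fixed $\alpha$ we thus have $S(\alpha)=\operatorname{tr}P_\alpha$ almost surely. Stein's identity [23] gives

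$$\sigma^2\overline S(\alpha)=\mathbb E\langle\epsilon,u_\alpha\rangle. \tag{2.4}$$

## 3. The sparsity curve under white noise

Let $\Lambda$ be as in (1.3) and put $\ell=\log(2n)$. In appendix B we construct an event $\Omega$ of probability at least $1-\delta$ on which the next two theorems hold, together with the standard bound

$$\bigl|\|\epsilon\|^2-k\sigma^2\bigr|\le C\sigma^2(\sqrt{k\Lambda}+\Lambda). \tag{3.1}$$

### 3.1. Uniform concentration

**Theorem 1.** *On $\Omega$, for all $\alpha>0$,*

$$\Bigl|\sqrt{S(\alpha)}-\sqrt{\overline S(\alpha)}\Bigr|\le C\Lambda^{3/2}. \tag{3.2}$$

The ratio $S/\overline S$ is therefore close to one wherever $\overline S\gg\Lambda^3$. The bound is optimal up to the logarithmic factor. Indeed, for $\mathcal A=I$, $g=0$ and a suitable $\alpha$, the count is binomial with parameters $k$ and $1/2$, and the left-hand side of (3.2) is of order one.

### 3.2. Sparsity as an error estimate

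**Theorem 2.** *On $\Omega$, for all $\alpha>0$, with $S=S(\alpha)$ and $\Delta=\Delta(\alpha)$,*

$$|Z(\alpha)-\sigma^2S|\le C\bigl(\sigma^2\Lambda^{3/2}\sqrt S+\sigma\Lambda^{1/2}\Delta+\sigma^2\Lambda\bigr), \tag{3.3}$$

$$\sigma^2S\le C\bigl(\ell\Delta^2+\sigma^2\Lambda^3\bigr), \tag{3.4}$$

$$\bigl|\,\|r_\alpha\|^2+2\sigma^2S-\|\epsilon\|^2-\Delta^2\bigr|\le C\bigl(\sigma\Lambda^2\Delta+\sigma^2\Lambda^3\bigr). \tag{3.5}$$

These bounds may be applied at parameters that depend on the data in any way. Inequality (3.4) says that an estimate with small data error must be sparse, regardless of the matrix.

### 3.3. Small parameters

The mean curve need not be monotone. Below any parameter with small data error, however, a large drop in the count is impossible.

**Corollary 1.** *On $\Omega$, for all $0<\alpha\le\beta\le\alpha_0$,*

$$S(\beta)\le3S(\alpha)+C\bigl(\Delta(\alpha_0)^2/\sigma^2+\Lambda^3\bigr).$$

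**Proof.** By scaling take $\sigma=1$, and write $\Delta_0=\Delta(\alpha_0)$ and $Z_0=Z(\alpha_0)$. For $\gamma\le\alpha_0$ put $d=u_\gamma-u_{\alpha_0}$ and $H(\gamma)=\|r_{\alpha_0}\|^2-\|r_\gamma\|^2$. By lemma 1, $H$ is nonincreasing and $\|d\|^2\le H$. Moreover, $\langle r_{\alpha_0},d\rangle=(H+\|d\|^2)/2$ and $\epsilon=r_{\alpha_0}+(u_{\alpha_0}-g)$. Hence

$$H/2-\Delta_0\sqrt H\le Z(\gamma)-Z_0\le H+\Delta_0\sqrt H,\qquad \Delta(\gamma)^2\le2\Delta_0^2+2H .$$

By (3.3), $|Z-S|\le0.01(S+\Delta^2)+C\Lambda^3$. With $B=C(\Delta_0^2+\Lambda^3)$ we obtain $Z_0+B\ge0$ and

$$0.99\,S(\beta)\le Z_0+1.03\,H(\beta)+B,\qquad 1.01\,S(\alpha)\ge Z_0+0.47\,H(\alpha)-B .$$

As $H(\beta)\le H(\alpha)$, it follows that $0.99\,S(\beta)\le2.2\,(1.01\,S(\alpha)+2B)$. ∎

### 3.4. Discretization invariance

**Corollary 2.** *Suppose that $a_\nu\to0$, and fix $\alpha_{\min}>0$. Put*

$$Y=\|g\|+2\sigma(k+1/\delta),\qquad n_0=1+\#\{\nu:\|a_\nu\|\ge\alpha_{\min}/Y\}.$$

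*For each $n\le\infty$, with probability at least $1-\delta$, bounds (3.1)–(3.5) hold for all $\alpha\ge\alpha_{\min}$ with $n_0$ in place of $n$ in $\Lambda$ and $\ell$.*

**Proof.** By Markov's inequality, $\mathbb P(\|m\|>Y)\le\min\{\delta/2,1/(4k)\}$. When $\|m\|\le Y$, section 2.1 shows that the minimizers are those of a fixed submatrix with at most $n_0$ columns. Since $S\le k$, the mean curves of the two problems differ by at most $1/4$. Apply theorems 1 and 2 to the submatrix, with $\delta/2$ in place of $\delta$. ∎

For the deconvolution example of section 2.1, $n_0=O(1+\sqrt k\,Y/\alpha_{\min})$, so refining the grid does not weaken the bounds.

## 4. Sparsity-based choice of the parameter

We will use the following elementary implication for $x,y,B\ge0$, obtained by completing squares:

$$x^2-Bx\le y^2+By+B^2\quad\Longrightarrow\quad x\le y+2B. \tag{4.1}$$

### 4.1. The S-curve rule

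Let $\mathcal G\subset(0,\infty)$ be a set of candidate parameters, and let

$$\widehat\alpha=\sup\{\alpha\in\mathcal G:S(\alpha)>\widehat S\},\qquad \sup\emptyset=0.$$

In [10], $\mathcal G$ is a finite grid and the rule selects the first grid point above $\widehat\alpha$. With the constant of theorem 1, define the deterministic numbers

$$\alpha^\pm=\sup\Bigl\{\alpha\in\mathcal G:\sqrt{\overline S(\alpha)}\pm C\Lambda^{3/2}>\sqrt{\widehat S}\Bigr\}.$$

**Theorem 3.** *On $\Omega$ we have $\alpha^-\le\widehat\alpha\le\alpha^+$. Moreover, every $\beta$ with $S(\beta)\le\widehat S$ satisfies*

$$\Delta(\beta)\le\inf_{\alpha\ge\beta}\bigl(\Delta(\alpha)^2+2\sigma^2\widehat S\bigr)^{1/2}+C\sigma\Lambda^2. \tag{4.2}$$

**Proof.** The first claim follows from (3.2). For $\alpha\ge\beta$ we have $\|r_\beta\|\le\|r_\alpha\|$, so (3.5) gives

$$\Delta(\beta)^2\le\Delta(\alpha)^2+2\sigma^2\widehat S+C\sigma\Lambda^2\bigl(\Delta(\alpha)+\Delta(\beta)\bigr)+C\sigma^2\Lambda^3 .$$

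Now apply (4.1). ∎

The rule of [10] therefore competes with every candidate above $\alpha^+$, at the price $2\sigma^2\widehat S$, although it never uses $\sigma$.

It has two weaknesses. By (3.4), an estimate with about $\widehat S\gg\Lambda^3$ nonzero entries has squared data error at least $c\sigma^2\widehat S/\ell$, so overestimating $\widehat S$ is costly. Also, the restriction $\alpha\ge\beta$ in (4.2) cannot be dropped; see appendix C.

### 4.2. Rules that approach the best data error

Consider the criteria of Mallows [16] and Shibata [22], with the sparsity as the model dimension:

$$M(\alpha)=\|r_\alpha\|^2+2\sigma^2S(\alpha),\qquad F(\alpha)=\|r_\alpha\|^2\Bigl(1+\frac{2S(\alpha)}k\Bigr).$$

The second does not involve the noise level.

**Theorem 4.** *On $\Omega$, the following hold for all $\alpha,\beta>0$.*

(i) *If $M(\beta)\le M(\alpha)$, then $\Delta(\beta)\le\Delta(\alpha)+C\sigma\Lambda^2$.*

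(ii) *Let $\widehat S\le ck/\ell$. If $S(\alpha),S(\beta)\le\widehat S$ and $F(\beta)\le F(\alpha)$, then*

$$\Delta(\beta)\le\Bigl(1+\frac{C\ell\widehat S}k\Bigr)\Delta(\alpha)+C\sigma\Lambda^2 .$$

**Proof.** Part (i) follows from (3.5) and (4.1). For (ii), take $\sigma=1$ and put $e=M-\|\epsilon\|^2-\Delta^2$. Then

$$F-\|\epsilon\|^2-\Delta^2=e+\frac{2S}k\bigl(\|\epsilon\|^2-k+\Delta^2-2S+e\bigr).$$

Since $S\le k$, (3.1) bounds the contribution of $\|\epsilon\|^2-k$ by $C(\sqrt{S\Lambda}+\Lambda)$. Using (3.4) and (3.5), we find that whenever $S\le\widehat S$,

$$\bigl|F-\|\epsilon\|^2-\Delta^2\bigr|\le\rho\Delta^2+C(\Lambda^2\Delta+\Lambda^3),\qquad \rho=C\ell\widehat S/k .$$

Choose $c$ so that $\rho\le1/2$. Apply (4.1) with $x=\sqrt{1-\rho}\,\Delta(\beta)$ and $y=\sqrt{1+\rho}\,\Delta(\alpha)$. ∎

Part (ii) suggests the following rule: *among the computed estimates with at most $\widehat S$ nonzero coefficients, take one that minimizes $F$.* It uses the same computations as the rule of [10], but treats $\widehat S$ only as an upper bound and involves no choice between crossings.

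By (3.4), a parameter $\alpha$ is admissible as soon as $\widehat S\ge C(\ell\Delta(\alpha)^2/\sigma^2+\Lambda^3)$. If this holds for the best candidate, the rule competes with all candidates.

### 4.3. Reconstruction error

Errors in the unknown itself require a stability assumption. Suppose that $g=\mathcal Av^\dagger$ and that an error functional $\mathcal E$ satisfies

$$\mathcal E(v)\le\|v\|_1-\|v^\dagger\|_1+\kappa\|\mathcal A(v-v^\dagger)\|\qquad\text{for all }v. \tag{4.3}$$

Inequalities of this type follow from source conditions; see [7].

**Corollary 3.** *Under (4.3), on $\Omega$, for all $\alpha>0$,*

$$\mathcal E(v_\alpha)\le\frac{\sigma^2\bigl(2S(\alpha)+C\Lambda^3\bigr)}\alpha+\frac{\kappa^2\alpha}2 .$$

**Proof.** By (2.2) and then (3.3),

$$\Delta^2+\alpha(\|v_\alpha\|_1-\|v^\dagger\|_1)\le Z\le2\sigma^2S+\tfrac12\Delta^2+C\sigma^2\Lambda^3.$$

Insert (4.3) and use $\alpha\kappa\Delta\le\Delta^2/2+\alpha^2\kappa^2/2$. ∎

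This is the classical Tikhonov estimate, with the observed sparsity taking the place of the number of measurements in the noise energy $\|\epsilon\|^2\approx k\sigma^2$.

## 5. Discussion

The proofs use the noise to exclude short excursions of the sparsity curve. If a support occurs at some parameter, the residual at any nearby parameter is almost orthogonal to a subspace determined by that support and its signs. This is extremely unlikely unless the two parameters have nearly the same active subspace. The probability is small enough to sum over all supports, so the breakpoints of the path never have to be counted.

The experiment in [10] used $k=63$ and $\widehat S=82$. A basic minimizer then has at most 63 nonzero entries. The counts above $\widehat S$ reported there must therefore come from nonbasic minimizers or from the tolerance of the solver. Corollary 1 shows that in large problems, too, exact basic minimizers cannot oscillate strongly below a good parameter.

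The results have limitations. The constants are not evaluated, so we make no quantitative claim for a problem as small as $k=63$. We do not know the optimal powers of $\Lambda$. The oracle inequalities concern the data error, and a parameter that is good in that sense may be poor for reconstruction in a severely ill-posed problem [14]. Non-Gaussian noise, additional constraints and multidimensional total variation are not covered.

## 6. Conclusion

Under Gaussian white noise, the sparsity curve of basic ℓ¹-regularized estimates concentrates uniformly for every finite linear measurement. This yields an oracle inequality for the S-curve rule and shows that Mallows' criterion attains the best data error up to $C\sigma\Lambda^2$. When $\widehat S\le ck/\log(2n)$, a rule that does not use the noise level comes similarly close to the best $\widehat S$-sparse estimate on the path.

## Appendix A. Gaussian estimates at a fixed parameter

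Dividing $m$, $v$ and $\alpha$ by $\sigma$, we assume in appendices A and B that $\sigma=1$. We regard $u_\gamma$ and $r_\gamma$ as functions of the standard Gaussian vector $\epsilon$.

If $h:\mathbb R^k\to\mathbb R^k$ is Lipschitz and $\mathrm{id}+h$ is injective, a change of variables in the Gaussian integral gives

$$\mathbb E\Bigl[|\det(I+Dh(\epsilon))|\exp\bigl(-\langle\epsilon,h(\epsilon)\rangle-\tfrac12\|h(\epsilon)\|^2\bigr)\Bigr]\le1. \tag{A.1}$$

This is a finite-dimensional form of Ramer's formula [21]. A related device underlies the concentration of conic intrinsic volumes [17]. We use (A.1) in two ways.

**Lemma A1.** *Let $h$ be 1-Lipschitz with $Dh$ symmetric almost everywhere. Put $W=\operatorname{tr}Dh-\langle\epsilon,h\rangle$ and $Q=\|Dh\|_F^2+\|h\|^2$. For $0<t\le1/2$ and $x>0$,*

$$\mathbb P(|W|>tQ+x/t)\le2e^{-x}. \tag{A.2}$$

*For $x\ge1$,*

$$\mathbb P\bigl(Q\le e^x,\ |W|>7\sqrt{Qx}+12x\bigr)\le e^{-x}. \tag{A.3}$$

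**Proof.** The maps $\mathrm{id}\pm th$ are injective, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Thus (A.1) gives $\mathbb E\exp(\pm tW-t^2Q)\le1$, and (A.2) follows from Markov's inequality.

Apply (A.2) with $3x$ in place of $x$ and $t=2^{-1},\dots,2^{-\lceil x\rceil}$. The total failure probability is at most $4xe^{-3x}\le e^{-x}$. If $Q\le e^x$, one of these values lies in $[t_*/2,t_*]$, where $t_*=\min\{1/2,\sqrt{x/Q}\}$. For that value, $tQ+3x/t\le7\sqrt{Qx}+12x$. ∎

**Lemma A2.** *Fix $\gamma>0$ and let $\Phi$ be $u_\gamma$ or $r_\gamma$. Let $P_V$ be the orthogonal projector onto a fixed subspace $V$. For $R\ge1$, $w>0$ and $j\ge0$,*

$$\mathbb P\bigl(\|\epsilon\|\le R,\ \|P_V\Phi\|\le w,\ \operatorname{tr}(P_VD\Phi)\ge j\bigr)\le e^{3/2}(wR)^j .$$

**Proof.** Let $b=1/(wR)$ and $h=bP_V\Phi$. If $\mathrm{id}+h$ takes the same value at $z$ and $z'$, then $z-z'\in V$ and

$$0=\|z-z'\|^2+b\langle\Phi(z)-\Phi(z'),z-z'\rangle .$$

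Monotonicity of $\Phi$ forces $z=z'$, so (A.1) applies.

By lemma 1(iii), $D\Phi$ is an orthogonal projector. Hence the eigenvalues $\lambda_i$ of $P_VD\Phi P_V$ lie in $[0,1]$, and

$$\det(I+Dh)=\prod_i(1+b\lambda_i)\ge\prod_i(1+b)^{\lambda_i}=(1+b)^{\operatorname{tr}(P_VD\Phi)} .$$

On the event in question this is at least $b^j$. There we also have $\|h\|\le1/R$, so the exponential in (A.1) is at least $e^{-3/2}$. ∎

For $T\subset\{1,\dots,n\}$, let $\widetilde P_T$ be the orthogonal projector onto the span of $g$ and the columns $a_\nu$, $\nu\in T$. Set

$$X=\max_T\bigl(\tfrac14\|\widetilde P_T\epsilon\|^2-|T|\ell\bigr)_+ .$$

Since $\mathbb E\exp(\|\widetilde P_T\epsilon\|^2/4)\le2^{(|T|+1)/2}$, summing over $T$ gives

$$\mathbb Ee^X\le1+\sqrt2\,\bigl(1+1/(\sqrt2n)\bigr)^n\le4,\qquad \|\widetilde P_T\epsilon\|^2\le4|T|\ell+4X. \tag{A.4}$$

The next lemma extends the variance argument of [2] to higher moments.

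**Lemma A3.** *For fixed $\gamma>0$ and $x\ge1$, with probability at least $1-e^{-x}$,*

$$|S(\gamma)-\overline S(\gamma)|\le C\Bigl(\sqrt{x\ell\,\overline S(\gamma)}+x\ell\Bigr).$$

**Proof.** Drop $\gamma$ from the notation and write $\|\cdot\|_{L^q}$ for moments, $q\ge1$. We use the Gaussian Poincaré inequality [3] and the Maurey–Pisier inequality [19]. The latter states that

$$\|G-\mathbb EG\|_{L^q}\le C\sqrt q\,\bigl\|\,\|\nabla G\|\,\bigr\|_{L^q}$$

for locally Lipschitz functions $G$ of $\epsilon$ with polynomial growth.

Let $h=u-\mathbb Eu$ and $G=\langle\epsilon,h\rangle$, so that $\mathbb EG=\overline S$ by (2.4). The Poincaré inequality gives $\mathbb E\|h\|^2\le\mathbb E\|P\|_F^2=\overline S$. As $\|h\|$ is 1-Lipschitz,

$$\bigl\|\,\|h\|^2\bigr\|_{L^q}\le C(\overline S+q)\le C(\|S\|_{L^q}+q).$$

Integrating the tail in (A.2) and optimizing over $t$ now gives

$$\|S-G\|_{L^q}\le C\sqrt{q(\|S\|_{L^q}+q)} .$$

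Next, $\nabla G=h+P\epsilon$, and $\|P\epsilon\|^2\le4S\ell+4X$ by (A.4). Therefore

$$\|G-\overline S\|_{L^q}\le C\sqrt{q(\ell\|S\|_{L^q}+q)} .$$

The finite number $D=\|S-\overline S\|_{L^q}$ thus satisfies $D\le C\sqrt{q\ell(\overline S+D)}+Cq$. It follows that $D\le C(\sqrt{q\ell\overline S}+q\ell)$. Apply Markov's inequality with $q=x$. ∎

## Appendix B. Proof of theorems 1 and 2

### B.1. Deterministic nets for the path

**Lemma B1.** *Let $Y\ge1$ and $0<w\le1$. There is a set $G\subset(0,\infty)$ with $|G|\le Ckn(Y/w)^2$ and the following property. For each $\alpha>0$ there is $\gamma\in G$ such that $\|r_\alpha-r_\gamma\|\le w$ for all data with $\|m\|\le Y$.*

**Proof.** Let $s_i$ be the positive singular values of $\mathcal A$, and put $\tau=w^2/(4Y\sqrt n)$. Cover each interval $[\tau s_i,Ys_i]$ by points with logarithmic spacing at most $w/(2Y)$. This takes at most $Cn(Y/w)^2$ points per interval. By lemma 1(ii), these points serve all $\alpha$ in the intervals.

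Suppose that $\alpha$ lies in none of the intervals. Let $P$ project onto the left singular vectors with $s_i>\alpha/\tau$, and put $P'=I-P$. The remaining singular values are less than $\alpha/Y$, so $P'm\in\alpha K$. Also,

$$(\alpha/\tau)\|Pr_\alpha\|\le\|\mathcal A^Tr_\alpha\|\le\alpha\sqrt n .$$

The projection inequality $\langle m-r_\alpha,P'm-r_\alpha\rangle\le0$ now gives

$$\|P'm-r_\alpha\|^2\le\langle Pm,r_\alpha\rangle\le Y\tau\sqrt n=w^2/4 .$$

The complement of the intervals has at most $k+1$ components, and $P'$ is constant on each. One further point from each component completes $G$. ∎

Put $N=e^\Lambda>3$ and $R=2N$. Then $\mathbb P(\|\epsilon\|>R)\le k/R^2\le\delta/4$, and $\|\epsilon\|\le R$ implies $\|m\|\le3N$. For $i\ge0$ let

$$w_i=N^{-C_02^i},$$

where $C_0$ is a large absolute constant. Let $G_i$ be the net of lemma B1 for $Y=3N$ and $w=w_i$. Then

$$|G_i|\le CN^4w_i^{-2},\qquad w_iR\le1,\qquad (w_iR)^{2^{-i}}\le1/(4n). \tag{B.1}$$

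For each $\alpha$, let $\gamma_i=\gamma_i(\alpha)\in G_i$ be the point provided by the lemma. It does not depend on the data. We discard the null set on which lemma 1(iii) fails at some point of $\bigcup_i G_i$.

### B.2. Nearby parameters have nearby active subspaces

**Lemma B2.** *Outside an event of probability at most $\delta/4$, the following holds whenever $\|\epsilon\|\le R$. Let $\alpha>0$, and take any basic minimizer at $\alpha$. Let $s$ be its number of nonzero entries and $\Pi$ the orthogonal projector onto the span of its active columns. Then for all $i\ge0$,*

$$|s-S(\gamma_i)|\le\|\Pi-P_{\gamma_i}\|_F^2\le2^{1-i}s+7. \tag{B.2}$$

**Proof.** Fix $i$ and $\gamma\in G_i$. Fix also a set $T$ of $s$ linearly independent columns, forming the matrix $\mathcal A_T$, and signs $e\in\{\pm1\}^T$. Define

$$V=\{\mathcal A_Tz:\langle z,e\rangle=0\},\qquad V'=(\operatorname{ran}\mathcal A_T)^\perp,\qquad j=2^{-i}s+3 .$$

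Apply lemma A2 with $w=w_i$ to $(r_\gamma,V)$ and to $(u_\gamma,V')$. There are at most $(2n)^s$ pairs $(T,e)$ of size $s$. By (B.1), the union of all the exceptional events has probability at most

$$\sum_{i\ge0}|G_i|\sum_{s\ge0}2e^{3/2}(2n)^s(w_iR)^{2^{-i}s+3}\le C\sum_{i\ge0}N^7w_i\le\delta/4,$$

provided $C_0$ is large enough.

Now suppose that $(T,e)$ are the support and signs of a basic minimizer at $\alpha$, and that $\gamma=\gamma_i(\alpha)$. By (2.2), $\langle\mathcal A_Tz,r_\alpha\rangle=\alpha\langle z,e\rangle$, so $r_\alpha\perp V$. Clearly $u_\alpha\perp V'$. Hence

$$\|P_Vr_\gamma\|\le w_i,\qquad \|P_{V'}u_\gamma\|\le w_i .$$

Outside the exceptional events, both traces in lemma A2 must then be less than $j$. Since $V$ has codimension at most one in $\operatorname{ran}\Pi$, this gives

$$\operatorname{tr}\bigl(\Pi(I-P_\gamma)\bigr)\le j+1,\qquad \operatorname{tr}\bigl((I-\Pi)P_\gamma\bigr)\le j .$$

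These two traces are nonnegative. Their sum is $\|\Pi-P_\gamma\|_F^2$ and their difference is $s-S(\gamma)$. ∎

### B.3. The event $\Omega$

Let $x_i=C_12^i\Lambda$, where $C_1$ is an absolute constant chosen large in terms of $C_0$. Define $\Omega$ by the following requirements.

1. We have $\|\epsilon\|\le R$ and $X\le x_0$, and the chi-square bound (3.1) holds.
2. The conclusion of lemma B2 holds.
3. For every $i$ and every $(\gamma,\gamma')\in G_i\times G_{i+1}$, the exceptional event in (A.3) does not occur for $h=u_\gamma-u_{\gamma'}$ and $x=x_i$.
4. For every $\gamma\in G_0$, the exceptional event in (A.3) does not occur for $h=u_\gamma-g$ and $x=x_0$, and the bound of lemma A3 holds with $x=x_0$.

The map in requirement 3 is 1-Lipschitz, because its derivative $P_\gamma-P_{\gamma'}$ is symmetric with operator norm at most one. Since $\log|G_i|\le C2^i\Lambda$ and $\delta\ge1/N$, a union bound gives $\mathbb P(\Omega)\ge1-\delta$.

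On $\Omega$, every quantity $Q$ occurring in requirements 3 and 4 is at most $CN^2\le e^{x_0}$. Thus the bound $|W|\le7\sqrt{Qx}+12x$ holds in all these cases.

### B.4. Chaining

Work on $\Omega$. Fix $\alpha$ and a basic minimizer with $s$ nonzero entries.

For $h=u_{\gamma_i}-u_{\gamma_{i+1}}$ we have $\|h\|\le2w_i$ and hence $|\langle\epsilon,h\rangle|\le2$. By (B.2) and the triangle inequality, $Q\le C(2^{-i}s+1)$. Requirement 3 therefore gives

$$|S(\gamma_i)-S(\gamma_{i+1})|\le C\bigl(\sqrt{s\Lambda}+2^i\Lambda\bigr). \tag{B.3}$$

The growth of the nets is offset here by the decrease of $Q$.

Let $J\ge0$ be the least integer with $4^J\Lambda\ge s$. Then $J\le C\Lambda$, because $s\le k$. For $i<J$ we have $2^i\Lambda\le\sqrt{s\Lambda}$, while $2^{-J}s\le\sqrt{s\Lambda}$. Sum (B.3) over $i<J$ and use (B.2) at level $J$ to get

$$|s-S(\gamma_0)|\le C\Lambda^{3/2}\sqrt s+7. \tag{B.4}$$

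**Proof of theorem 1.** On $\{\|\epsilon\|>R\}$ we have $\|u_\alpha-u_{\gamma_0}\|\le2\|m\|\le4\|\epsilon\|$. Thus (2.4) gives

$$|\overline S(\alpha)-\overline S(\gamma_0)|\le Rw_0+4R^{-2}\,\mathbb E\|\epsilon\|^4\le4 .$$

Write $\bar s=\overline S(\alpha)$. Combining this with (B.4) and requirement 4, we obtain

$$|s-\bar s|\le C\Lambda^{3/2}(\sqrt s+\sqrt{\bar s})+C\Lambda^2 .$$

If $\sqrt s+\sqrt{\bar s}\le\Lambda$, then (3.2) is immediate. Otherwise divide by $\sqrt s+\sqrt{\bar s}$. ∎

**Proof of theorem 2.** Requirement 4 gives

$$|Z(\gamma_0)-S(\gamma_0)|\le C\sqrt{\Lambda\bigl(S(\gamma_0)+\Delta(\gamma_0)^2\bigr)}+C\Lambda .$$

We have $S(\gamma_0)\le3s+7$ by (B.2). Also $\Delta(\gamma_0)\le\Delta(\alpha)+1$ and $|Z(\alpha)-Z(\gamma_0)|\le1$. Together with (B.4), these prove (3.3).

If $T$ is the support at $\alpha$, then $u_\alpha-g$ lies in the range of $\widetilde P_T$. By (A.4), $Z(\alpha)\le C\Delta\sqrt{s\ell+\Lambda}$. Hence (3.3) yields

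$$s\le C\sqrt s\,\bigl(\sqrt\ell\,\Delta+\Lambda^{3/2}\bigr)+C\sqrt\Lambda\,\Delta+C\Lambda\le\tfrac12s+C(\ell\Delta^2+\Lambda^3),$$

which is (3.4). Finally, insert (3.4) into (3.3), and use $\ell\le2\Lambda$ and (2.3), to obtain (3.5). ∎

## Appendix C. Failure of the S-curve rule: a simple example

Let $k=4$ and $n=5$, and let $e_1,\dots,e_4$ be the standard basis. Take

$$a_1=e_1,\quad a_2=e_2,\quad a_3=e_3,\quad a_4=\tfrac1{20}e_4,\quad a_5=\tfrac1{12}(e_1+e_2+e_3)+\tfrac1{20}e_4 .$$

Let $v^\dagger=(0,0,0,1,12)$, so that $g=\mathcal Av^\dagger=(1,1,1,\tfrac{13}{20})$. The vector $20e_4$ has inner products $0,0,0,1,1$ with the columns. This shows that $v^\dagger$ is the unique solution of $\mathcal Av=g$ with least ℓ¹ norm. The exact sparsity level is $\widehat S=2$.

At $\alpha=3/4$ and for small $\|\epsilon\|$, consider

$$v=(m_1-\alpha,\ m_2-\alpha,\ m_3-\alpha,\ 0,\ 0),\qquad r=(\alpha,\alpha,\alpha,m_4).$$

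The inner products of $r$ with $a_4$ and $a_5$ are close to $0.0325$ and $0.22$, both well below $\alpha$. By (2.2), $v$ is the unique minimizer, and $S(3/4)=3>\widehat S$.

If $3/4\in\mathcal G$, the rule of [10] therefore selects some $\beta\ge3/4$. For small noise,

$$\Delta(\beta)\ge\|r_{3/4}\|-\|\epsilon\|\ge1.$$

On the other hand, $\mathcal A$ is surjective, so $r_\alpha\to0$ as $\alpha\to0$ and $\inf_\alpha\Delta(\alpha)\le\|\epsilon\|$. The rule thus fails to converge as $\sigma\to0$, although the best data error tends to zero.
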